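\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Nor}{\mathsf{N}}
\newcommand{\op}{\mathrm{op}}
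\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Optimality of Belief Propagation among\\ Narrow Graph Neural Networks with Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message-passing graph neural networks with random node features are universal, so they can reach the Bayes risk in node classification. We determine what they achieve when their messages are narrow. The data come from a stochastic block model with $N$ nodes, node features, and average degree $D\gg\log N$. A network is narrow if its message dimension $w$, depth $L$, and Lipschitz constants $\Lambda$ satisfy $wL^2\log(N\Lambda)=o(D)$. The number of weights, the width of the global readout, and the law of the random features are arbitrary. We prove that the best asymptotic risk at depth $L$ is exactly that of $L$ steps of belief propagation. Depth growing with $N$ does not improve on belief propagation started from a vanishing fraction of revealed labels. In particular, the Kesten--Stigum threshold is an unconditional barrier for narrow networks. The condition on the width is sharp up to a logarithmic factor: there are models in which every narrow network classifies at most $1\%$ of the nodes correctly, while one layer of message dimension $2D+1$ reaches $99\%$. The depth-free lower bound also holds for multi-pass streaming algorithms whose memory times number of passes is sublinear in the number of edges.
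\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) are a standard tool for predicting the labels of nodes in a graph. Most of them pass messages: in every layer, each node sums vectors computed along its edges and uses the sum to update its state. Such networks are at most as expressive as the Weisfeiler--Leman test \citep{xu,morris}. Random node features remove this restriction \citep{sato,abboud}.

\citet{gonon} recently proved a very general form of this fact. With random features, a single layer of a permutation-equivariant neural network (PENN) approximates in probability any measurable equivariant function of a random graph. The posterior distribution of a node's label is such a function, so these networks can be Bayes optimal. However, the main attraction of message passing over higher-order architectures is its small memory footprint, and the messages in that construction have dimension at least $N^2$. This raises the question of how much of the guarantee survives when messages are narrow.

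We answer the question for the stochastic block model with node features. Here the natural competitor is belief propagation, whose risk at large degree is described by a finite-dimensional recursion called state evolution. Belief propagation can be far from Bayes optimal, yet it is conjectured to be optimal among efficient algorithms \citep{decelle,lesieur}. Trained GNNs have been compared with it experimentally \citep{chen}. There are reasons to think that they might do better. They can use node identifiers, messages that depend on both endpoints of an edge, and global readouts of any computational cost.

Our first result, Theorem~\ref{thm:main}, shows that none of this helps as long as the number of bits aggregated by a node is small compared with its degree. At every fixed depth $L$, the optimal asymptotic risk equals that of $L$ steps of state evolution. For depth growing with $N$, even polynomially, the risk is bounded below by a fixed point of state evolution. When a fraction of the labels is given, this bound is attained for all but countably many values of the fraction. Without features and below the Kesten--Stigum threshold, the output of a narrow network is asymptotically uncorrelated with the labels. No conjecture from complexity theory is used.

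Our second result, Theorem~\ref{thm:wide}, shows that the average degree is the correct scale. Messages of dimension about twice the average degree restore universality with a single layer. The attainable accuracy can jump from almost zero to almost one between widths that differ by little more than a logarithmic factor.

Section~\ref{sec:notation} fixes the notation and the random graph model. Section~\ref{sec:penn} defines narrow PENNs and state evolution and discusses earlier work. Sections~\ref{sec:main} and~\ref{sec:wide} contain the two results, and Section~\ref{sec:conclusion} concludes. The appendices prove the communication lower bound behind Theorem~\ref{thm:main} and construct the networks that match it.

\section{Notation and Random Graphs}\label{sec:notation}

\paragraph{Notation}
We write $[N]=\{1,\dots,N\}$, $e_1,\dots,e_q$ for the unit vectors of $\R^q$, and $|\cdot|$ for the Euclidean norm. The operator and Frobenius norms are $\|\cdot\|_\op$ and $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order. The Gaussian law $\Nor(\mu,\Sigma)$ may be degenerate. Relative entropy is denoted by $\KL$. Limits are taken as $N\to\infty$ unless stated otherwise. Constants in $O(\cdot)$ may depend on the fixed parameters of the model.

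\paragraph{The Block Model}
Fix $q\ge2$, a symmetric matrix $B\in\R^{q\times q}$ with columns $b_1,\dots,b_q$, and the law of a pair $(\sigma_0,X_0)\in[q]\times[0,1]^d$. Let $\pi_c=\P(\sigma_0=c)>0$, $\Delta=\diag(\pi)$, and $\varpi(x)=\E[e_{\sigma_0}\mid X_0=x]$. Let $p=p_N\in(0,1/2]$ and $D=Np$. We assume throughout that $D/\log N\to\infty$.

The labels and features $(\sigma_i,X_i)$, $i\in[N]$, are independent copies of $(\sigma_0,X_0)$. Given $\sigma=(\sigma_i)$ and $X=(X_i)$, the edges $A_{ij}=A_{ji}\in\{0,1\}$, $i<j$, are independent with
\[
\P(A_{ij}=1\mid\sigma,X)=p+\sqrt{p(1-p)/N}\;B_{\sigma_i\sigma_j}.
\]
The average degree is asymptotic to $D$. This is the critical scaling, in which the edges at a node carry a bounded amount of information about its label. We write $\cN(i)$ for the neighborhood of $i$ and put
\[
Y_{ij}=\frac{A_{ij}-p}{\sqrt{p(1-p)}}\quad(i\ne j),\qquad Y_{ii}=0,\qquad \theta_{ij}=\frac{B_{\sigma_i\sigma_j}}{\sqrt N}.
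\]
Then $|Y_{ij}|\le\sqrt{N/D}$. The conditional law of $A_{ij}$ has density $1+\theta_{ij}Y_{ij}$ with respect to the Bernoulli$(p)$ law.

The \emph{$\tau$-labeled} version of a model appends to each $X_i$, independently, the vector $e_{\sigma_i}$ with probability $\tau$ and the zero vector otherwise. This is semi-supervised node classification.

A \emph{loss} is a function $\ell:[q]\times\R^l\to[0,1]$ that is Lipschitz in its second argument. The \emph{risk} of an output $\Phi\in\R^{N\times l}$ is
\[
\cR(\Phi)=\frac1N\sum_{i}\E\,\ell(\sigma_i,\Phi_i).
\]
Let $\operatorname{pr}$ be the Euclidean projection of $\R^q$ onto the probability simplex. For $\ell(c,z)=1-\operatorname{pr}(z)_c$ we call $1-\cR(\Phi)$ the \emph{accuracy}. For $\ell(c,z)=\frac12|e_c-\operatorname{pr}(z)|^2$, the excess over the Bayes risk is half the mean squared error with which $\operatorname{pr}(\Phi)$ approximates the posterior.

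\section{Narrow Networks and Belief Propagation}\label{sec:penn}

\subsection{Narrow Permutation-Equivariant Neural Networks}

We use the multi-layer form of the architecture of \citet{herzig} and \citet{gonon}. Since our graphs are unweighted, the edge feature is dropped from the notation.

\begin{definition}\label{def:penn}
Let $w,L\ge1$ and $\Lambda\ge2$. \emph{Random features} are any random matrix $R\in[-\Lambda,\Lambda]^{N\times d_r}$ independent of $(\sigma,X,A)$. A \emph{$(w,L,\Lambda)$-PENN} starts from $h_i^0=(X_i,R_i)$, computes
\[
h_k^{t+1}=\rho_t\Big(h_k^t,\ \sum_{i\in\cN(k)}\phi_t(h_k^t,h_i^t),\ \sum_{j\in[N]}\alpha_t\Big(h_j^t,\sum_{i\in\cN(j)}\psi_t(h_j^t,h_i^t)\Big)\Big),\qquad 0\le t<L,
\]
and returns $\Phi=h^L$. The maps $\phi_t,\psi_t$ take values in $\R^w$. All four components are $\Lambda$-Lipschitz for the maximum norms, and their values at $0$ have maximum norm at most $\Lambda$. A sequence of such networks, one for each $N$, is \emph{narrow} if
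\begin{equation}\label{eq:narrow}
wL^2\log(N\Lambda)=o(D).
\end{equation}
\end{definition}

\begin{remark}
The dimensions of the random features, the states, and the readout $\alpha_t$ are unrestricted, and so is the number of weights. Deterministic node identifiers are a special case of random features. If $D$ is a power of $N$, then \eqref{eq:narrow} allows message dimension $D^{0.9}$, depth $D^{0.01}$, and Lipschitz constants $\exp(D^{0.01})$ at the same time. The average over $M$ resamplings of the random features proposed by \citet{gonon} is an $(Mw,L,\Lambda)$-PENN.
\end{remark}

\subsection{State Evolution}

For $Q\succeq0$, let $Z_Q$ have conditional law $\Nor(Qb_{\sigma_0},Q)$ given $(\sigma_0,X_0)$. The identity
\begin{equation}\label{eq:tilt}
\Nor(Qb,Q)(dz)=\exp\big(b^Tz-\tfrac12b^TQb\big)\,\Nor(0,Q)(dz)
\end{equation}
shows that the posterior of $\sigma_0$ given $(X_0,Z_Q)$ is $\mathbf m_Q=m_Q(\varpi(X_0),Z_Q)$, where $m_Q(v,z)$ is the probability vector with
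\[
m_Q(v,z)_c\ \propto\ v_c\exp\big(b_c^Tz-\tfrac12b_c^TQb_c\big).
\]
Define
\[
\cS(Q)=\E[\mathbf m_Q\mathbf m_Q^T],\qquad
\cC(Q)=\Delta-\cS(Q),\qquad
r(Q)=\E\inf_z\sum_c(\mathbf m_Q)_c\,\ell(c,z).
\]
Thus $\cC(Q)\succeq0$ is the mean posterior covariance of $e_{\sigma_0}$ in this one-node experiment, and $r(Q)$ is its Bayes risk.

\begin{lemma}\label{lem:se}
The maps $\cS$ and $r$ are continuous. If $Q\preceq Q'$, then $\cS(Q)\preceq\cS(Q')$ and $r(Q)\ge r(Q')$.
\end{lemma}
\begin{proof}
Continuity follows by dominated convergence after writing $Z_Q=Qb_{\sigma_0}+Q^{1/2}G$ with $G$ standard Gaussian. Take $Z_Q$ and $Z_{Q'-Q}$ conditionally independent. Their sum is a version of $Z_{Q'}$, and by \eqref{eq:tilt} it is sufficient for the pair. Hence $\mathbf m_Q=\E[\mathbf m_{Q'}\mid X_0,Z_Q]$, and Jensen's inequality gives both comparisons.
\end{proof}

For $\delta\in[0,1]$, \emph{state evolution} is the recursion
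\begin{equation}\label{eq:se}
Q_0^\delta=0,\qquad Q_{t+1}^\delta=(1-\delta)\cS(Q_t^\delta)+\delta\Delta.
\end{equation}
We write $Q_t=Q_t^0$. By Lemma~\ref{lem:se}, $Q_t^\delta$ is nondecreasing in $t$ and in $\delta$, and $Q_t^\delta\preceq\Delta$. So the limits
\[
Q_\infty^\delta=\lim_{t\to\infty}Q_t^\delta,\qquad Q_*=\lim_{\delta\downarrow0}Q_\infty^\delta
\]
exist, and $Q_\infty^\delta$ is a fixed point of \eqref{eq:se}. We call $r(Q_L)$ the \emph{risk of $L$ steps of belief propagation}. The parameter $\delta$ corresponds to revealing a fraction $\delta$ of the labels. It lets the recursion leave unstable fixed points, as an algorithm with a growing number of iterations can.

\paragraph{Related literature}
The recursion \eqref{eq:se} comes from the cavity method \citep{decelle,lesieur}. Under regularity assumptions it rigorously describes approximate message passing, a form of belief propagation that keeps one state per node and uses no identifiers \citep{bayati,wang}.

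The results closest to ours are those of \citet{celentano} and \citet{montanariwu}. They prove that approximate message passing is optimal among general first-order methods for low-rank matrix estimation. Those methods perform a fixed number of matrix--vector products, interleaved with maps whose Lipschitz constants do not depend on $N$. We allow nonlinear messages that depend on both endpoints, and we let the width, the depth, and the Lipschitz constants grow with $N$. A separate line of work treats low-degree polynomials \citep{hopkins,montanariwein,sohn,jones}. The networks considered here need not be close to polynomials of low degree. \citet{baranwal} show that a message-passing architecture is optimal among local classifiers on sparse graphs. Our networks are not local.

\citet{simchowitz} prove lower bounds for finding eigenvectors by matrix--vector queries. \citet{rashtchian} and \citet{dudeja} use communication complexity to bound the resources needed for planted problems. These bounds give orders of magnitude rather than the optimal risk. To our knowledge, neither the Kesten--Stigum threshold nor the state-evolution risk was known to be a barrier for algorithms with sublinear memory. For GNNs with identifiers, \citet{loukas} derived worst-case bounds on depth times width from communication arguments. \citet{nerem} show that random-feature networks with Lipschitz constants independent of $N$ are not universal across graph sizes.

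\section{Optimal Risk of Narrow PENNs}\label{sec:main}

\subsection{Optimality Result}

\begin{theorem}\label{thm:main}
Fix a block model and a loss.
\begin{enumerate}[label=(\roman*)]
\item Every narrow sequence of PENNs of constant depth $L$, with any random features, satisfies
\[
\liminf\cR(\Phi)\ge r(Q_L).
\]
\item Every narrow sequence of PENNs, of any depth and with any random features, satisfies
\[
\liminf\cR(\Phi)\ge r(Q_*).
\]
\item For all $L\ge1$ and $\varepsilon>0$ there is a narrow sequence of PENNs of depth $L$ with $\limsup\cR(\Phi)\le r(Q_L)+\varepsilon$. Its random features are independent and uniform on $[0,1]$. Its components are ReLU networks whose size does not depend on $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:simulation}, a narrow sequence of depth $L$ is simulated, up to an error $1/N$ in each output coordinate, by a sublinear communication protocol with $L$ rounds. Since the loss is Lipschitz, the two risks differ by $o(1)$. Proposition~\ref{prop:protocol} then gives (i) and (ii). Part (iii) is proved in Appendix~\ref{app:upper}.
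\end{proof}

The idea behind the lower bound is as follows. If all other labels were known, the edges at node $i$ would inform us about $\sigma_i$ only through the vector
\[
Z_i=N^{-1/2}\sum_jY_{ij}e_{\sigma_j}.
\]
Let $m_j$ be the posterior mean of $e_{\sigma_j}$ given the messages sent so far. The next layer can measure the part of $Z_i$ in which $e_{\sigma_j}$ is replaced by $m_j$. We show that, at most nodes, it cannot reduce the variance contributed by the residuals $e_{\sigma_j}-m_j$. Because messages are summed, the computation can be distributed over many players who hold disjoint sets of edges. Given their messages and the labels, $Z_i$ is a sum of many independent terms, so the unmeasured part is Gaussian. Removing this Gaussian part by deconvolution leaves exactly the experiment $Z_Q$ of state evolution.

In the semi-supervised setting, the bound in (ii) is attained apart from exceptional parameters.

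\begin{corollary}\label{cor:exact}
For all but countably many $\tau\in(0,1)$, the following holds in the $\tau$-labeled model. The infimum of $\liminf\cR(\Phi)$ over all narrow sequences of PENNs equals the limit, as $L\to\infty$, of the risk of $L$ steps of belief propagation.
\end{corollary}
\begin{proof}
Labeling replaces $\cS$ by $(1-\tau)\cS+\tau\Delta$. Hence the recursion \eqref{eq:se} of the labeled model with parameter $\delta$ is that of the original model with parameter $\tau+\delta-\tau\delta$. The matrices $\lim_LQ_L$ and $Q_*$ of the labeled model are therefore $Q_\infty^\tau$ and $\lim_{\tau'\downarrow\tau}Q_\infty^{\tau'}$. They agree unless the monotone function $\tau\mapsto\tr Q_\infty^\tau$ jumps at $\tau$. Now apply Theorem~\ref{thm:main}(ii) and (iii).
\end{proof}

\subsection{The Kesten--Stigum Threshold}

Suppose that the features are constant and that $B\pi=0$, so that all classes have the same expected degree. Put
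\[
\lambda=\|\Delta^{1/2}B\Delta^{1/2}\|_\op^2.
\]
The Kesten--Stigum threshold is $\lambda=1$.

\begin{corollary}\label{cor:ks}
Let $\lambda<1$. For every narrow sequence of PENNs and every bounded Lipschitz function $g:\R^l\to\R$,
\[
\frac1N\sum_i g(\Phi_i)\,(e_{\sigma_i}-\pi)\to0\quad\text{in probability}.
\]
In particular, the output is uncorrelated with the labels even after a relabeling of the classes chosen with knowledge of $\sigma$.
\end{corollary}
\begin{proof}
Let $\Gamma=\Delta-\pi\pi^T$ and $Q=\pi\pi^T+a\Gamma$ with $a>0$ small. Then $BQB=aB\Delta B$. The vector of exponents defining $\mathbf m_Q$ is therefore $\sqrt a\,G+O(a)$ with $G\sim\Nor(0,B\Delta B)$. Taylor's formula gives
\[
\mathbf m_Q=\pi+\sqrt a\,\Gamma G+O\big(a(1+|G|^2)\big).
\]
Since $\E\mathbf m_Q=\pi$ and $\Gamma B=\Delta B$, we obtain
\[
\cS(Q)-\pi\pi^T=a\,\Delta B\Delta B\Delta+O(a^{3/2}).
\]
The matrix $\Delta^{1/2}B\Delta^{1/2}$ annihilates $(\sqrt{\pi_c})_c$, so $\Delta B\Delta B\Delta\preceq\lambda\Gamma$. The error term annihilates the all-ones vector, which spans the kernel of $\Gamma$. Thus, for fixed $\lambda'\in(\lambda,1)$ and all small $a$, we have $\cS(Q)\preceq\pi\pi^T+\lambda'a\Gamma$. By induction in \eqref{eq:se},
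\begin{equation}\label{eq:ks}
Q_\infty^\delta\preceq\pi\pi^T+a\Gamma\qquad\text{whenever }\delta\le(1-\lambda')a.
\end{equation}

By Proposition~\ref{prop:simulation}, we may replace $\Phi$ by the output of a sublinear protocol with $T$ rounds. We use the notation of Appendix~\ref{app:protocol}. Since $\frac1N\sum_im_i^T\to\pi$ in probability, \eqref{eq:allrounds} and \eqref{eq:ks} give, with probability tending to one,
\[
\frac1N\sum_i|m_i^T-\pi|^2=\tr(\Gamma-C_T)+o(1)\le a+o(1).
\]
Here the superscript $T$ is the round. Conditional expectation minimizes the mean squared error, so
\[
\E\Big|\frac1N\sum_ig(\Phi_i)(e_{\sigma_i}-m_i^T)\Big|^2
\le\E\Big|\frac1N\sum_ig(\Phi_i)\Big(1-\frac{\iota_i}\eta\Big)e_{\sigma_i}\Big|^2
\le\frac{\sup g^2}{\eta N}\to0.
\]
Combine the two estimates by the Cauchy--Schwarz inequality and let $a\downarrow0$.
\end{proof}

\subsection{Finite Precision and Streaming}

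The Lipschitz bound is used only to round the messages. Other limits on the flow of information have the same effect.

\begin{corollary}\label{cor:stream}
Let the loss be any measurable function with values in $[0,1]$.
\begin{enumerate}[label=(\roman*)]
\item Theorem~\ref{thm:main}(i), (ii) and Corollary~\ref{cor:ks} hold for networks with arbitrary measurable components if the coordinates of $\phi_t,\psi_t$ are $b$-bit fixed-point numbers and $wL(b+\log N)=o(D)$. Any neighborhood sum may be replaced by a maximum.
\item Consider randomized streaming algorithms that have free access to $X$, make $k$ passes over the edges with $b$ bits of memory, and compute their output from the final memory state. If $kb=o(ND)$, then Theorem~\ref{thm:main}(ii) and Corollary~\ref{cor:ks} hold for them when the node pairs arrive in a suitable order, which does not depend on the graph.
\end{enumerate}
\end{corollary}
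\begin{proof}
In (i), the players in the proof of Proposition~\ref{prop:simulation} write their partial sums or maxima exactly. This takes $O(KNwL(b+\log N))$ bits. In (ii), present the pairs block by block, and let each player write the memory state after processing its block. This takes at most $K^2kb$ bits. In both cases the protocol is sublinear if $K\to\infty$ slowly enough, and Proposition~\ref{prop:protocol} applies.
\end{proof}

\section{The Width Threshold}\label{sec:wide}

We now show that universality returns as soon as the message dimension is of the order of the degree. The construction is that of \citet{gonon}, with neighborhoods compressed by the power sums used by \citet{becker}. Recovery below the Kesten--Stigum threshold by exhaustive search is known for many classes \citep{banks,abbe}. We include the short first-moment argument for our range of degrees.

\begin{theorem}\label{thm:wide}
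Let the random features be independent and uniform on $[0,1]$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $X_0\in\{0,1\}^d$. For every sequence of permutation-equivariant functions $f$ with values in $[0,1]^{N\times l}$, there are one-layer ReLU PENNs with $w\le2D+1$ and $\Lambda=N^{O(1)}$ such that $\P(\Phi=f(X,A))\to1$.
\item For every $\varepsilon>0$ there is a block model in which such networks have asymptotic accuracy at least $1-\varepsilon$, while every narrow sequence of PENNs, with any random features, has asymptotic accuracy at most $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $k=\lfloor2D\rfloor$ and $\mathrm{id}_i=\lceil N^3R_i\rceil$, and choose a prime $P\in(N^3,2N^3]$. With probability $1-o(1)$, all degrees are at most $k$, the identifiers are distinct, and no $R_i$ is within $N^{-6}$ of a multiple of $N^{-3}$. On this event, a piecewise linear function of slope $N^{O(1)}$ computes $\mathrm{id}_i$ from $R_i$.

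Let $\phi=0$, and let $\psi$ return $(\mathrm{id}_i^{\,a}\bmod P)_{a=0}^k$ for the sending node $i$. The sum over $\cN(j)$ determines the degree of $j$ and the first $k$ power sums of its neighbors' identifiers modulo $P$. By Newton's identities, it determines these identifiers. Let $\alpha$ write this sum, $X_j$, and a flag $1$ into slot $\mathrm{id}_j$ of an array that is zero elsewhere. The arguments of $\rho$ at a node then determine the featured graph rooted at that node up to isomorphism. By equivariance, they determine the value of $f$ there.

Once the identifiers are computed, each coordinate of each component is a prescribed function $F$ on a finite set of integer vectors. Its arguments and values are bounded by $N^{O(1)}$. The extension $x\mapsto\min_y\big(F(y)+2\max|F|\cdot\|x-y\|_\infty\big)$ is a ReLU network with the required bounds.

(ii) Let $\pi$ be uniform, $\lambda=1/2$, and $B_{cc'}=\sqrt\lambda\,(q\one_{c=c'}-1)$. Take the $\tau$-labeled version of the model without features. Let $r$ and $Q_\infty^\delta$ refer to the unlabeled model. By Theorem~\ref{thm:main}(ii) and the proof of Corollary~\ref{cor:exact}, narrow networks have asymptotic risk at least $(1-\tau)\,r(Q_\infty^{2\tau})$. By \eqref{eq:ks}, this tends to $1-1/q$ as $\tau\downarrow0$. So their accuracy is at most $\varepsilon$ if $q>2/\varepsilon$ and $\tau=\tau(q)>0$ is small.

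The Bayes classifier that spreads its output evenly over ties is equivariant. By (i), it remains to exhibit one accurate classifier. For a labeling $\zeta\in[q]^N$ whose classes have size at most $N/q+N^{2/3}$, put
\[
H(\zeta)=N^{-3/2}\sum_{i,j:\,\zeta_i=\zeta_j}Y_{ij},\qquad
a_{cc'}=\frac1N\#\{i:\zeta_i=c,\ \sigma_i=c'\}.
\]
Given $\sigma$, the mean of $H(\zeta)$ is $\sqrt\lambda\,(q\sum a_{cc'}^2-1/q)+o(1)$ and its variance is $(2+o(1))/(qN)$. Its summands are $O(N^{-1}D^{-1/2})$. By Bernstein's inequality and a union bound over $q^N$ labelings, with probability $1-o(1)$ every $H(\zeta)$ is within $3\sqrt{\log q/q}$ of its mean. The true labeling is admissible with probability $1-o(1)$. Hence a maximizer of $H$ satisfies
\[
\sum_c\max_{c'}a_{cc'}\ \ge\ q\sum_{c,c'}a_{cc'}^2-o(1)\ \ge\ 1-6\sqrt{\frac{\log q}{\lambda q}}-o(1).
\]
The maximizer depends only on $A$, so the labeled nodes form an independent sample. Give each of its classes the label revealed most often in that class. The fraction of correct labels is the left-hand side up to $o(1)$. It exceeds $1-\varepsilon$ when $q$ is large.
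\end{proof}

\paragraph{Discussion}
\begin{itemize}
\item At constant depth and with polynomial Lipschitz constants, networks with $w=o(D/\log N)$ do no better than belief propagation, while $w=2D+1$ suffices for Bayes optimality. We do not locate the transition inside this window.
\item The wide network may need a very large component $\rho$. Narrow networks are allowed equally large components, so the gap is caused by the message dimension.
\item Some bound on precision is necessary. Without one, the integer vector $\psi$ above could be packed into a single real number.
\item Averaging over $M$ resamplings cannot beat belief propagation unless $MwL^2\log(N\Lambda)$ is at least of order $D$ along a subsequence.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}

On block models, the statistical benefit of universality appears only when a node can aggregate about as many bits as it has edges. Below this scale, the optimal risk at each depth is given by state evolution, whatever the random features, readouts, and numbers of weights. Above it, one layer is Bayes optimal. Our method requires $D\gg\log N$. At bounded degree, a few numbers already describe a neighborhood, so a lower bound there would also have to restrict the readout.

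\appendix

\section{Auxiliary Results for Theorem~\ref{thm:main}}\label{app:protocol}

Split $[N]$ into $K$ groups $V_1,\dots,V_K$ whose sizes differ by at most one, and let $g(i)$ be the group of node $i$. A \emph{block} is an unordered pair $\beta=\{g,h\}$, where $g=h$ is allowed. Player $\beta$ holds the array $A^\beta$ of entries between $V_g$ and $V_h$.

\begin{definition}
A \emph{protocol} runs for $T\ge1$ rounds. The features $X$ and independent randomness $R$ are public. In each round, all players simultaneously write messages of predetermined lengths, not all zero. The message of $\beta$ is a measurable function of $A^\beta$, $X$, $R$, and the messages of earlier rounds. The \emph{transcript} $\Pi_t$ consists of $X$, $R$, and the messages of the first $t$ rounds. The output $\Phi$ is a measurable function of $\Pi_T$. A sequence of protocols that write $s$ bits in total is \emph{sublinear} if
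\[
s=o(ND),\qquad K\to\infty,\qquad K\le\log N,\qquad K\log N=o(D).
\]
\end{definition}

Note that $T\le s\le N^2$ for large $N$. We use the standard \emph{rectangle property} \citep{kushilevitz}. The inputs that produce a given transcript $\Pi_t$ form a product $\prod_\beta\cA_\beta^t$. Here $\cA_\beta^t$ is the set of arrays on which player $\beta$ would write its recorded messages. The set $\cA_\beta^{t+1}$ depends only on $\Pi_t$ and on the message of $\beta$ in round $t+1$. It is therefore a function of $(\Pi_t,A^\beta)$.

\begin{proposition}\label{prop:simulation}
For every narrow sequence of PENNs there is a sublinear protocol with $L$ rounds whose output differs from that of the network by at most $1/N$ in each coordinate.
\end{proposition}
\begin{proof}
The players maintain public approximations $\tilde h^t$ of the states, starting from $\tilde h^0=h^0$. For each node $k$ incident to its block, a player sums $\phi_t(\tilde h_k^t,\tilde h_i^t)$ and $\psi_t(\tilde h_k^t,\tilde h_i^t)$ over the edges $\{i,k\}$ in the block. It writes the sums rounded to multiples of $\varrho=(N\Lambda)^{-4L-1}$. Everyone adds the partial sums and applies $\alpha_t$ and $\rho_t$.

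The errors $\epsilon_t=\|\tilde h^t-h^t\|_\infty$ satisfy $\epsilon_{t+1}\le(N\Lambda)^3(\epsilon_t+\varrho)$. Hence $\epsilon_L\le L(N\Lambda)^{3L}\varrho\le1/N$. All numbers that occur are bounded by $(N\Lambda)^{O(L)}$, and $2wKN$ of them are written in each round. Thus $s=O(KNwL^2\log(N\Lambda))$. By \eqref{eq:narrow}, the protocol is sublinear if $K\to\infty$ slowly enough.
\end{proof}

For the analysis only, we reveal a vanishing fraction of the labels. This device is known as pinning \citep{montanari,raghavendra}. Put
\[
\eta=\Big(\frac{s+N}{ND}+\frac1K\Big)^{1/4}\to0,
\]
and let $\iota_1,\dots,\iota_N$ be Bernoulli$(\eta)$ variables, independent of each other and of everything else. The protocol does not see them. Let $\cG_t$ be the $\sigma$-algebra generated by $\Pi_t$ and $(\iota_j,\iota_je_{\sigma_j})_j$, and define
\[
m_j^t=\E[e_{\sigma_j}\mid\cG_t],\qquad C_t=\frac1N\sum_j\Cov(e_{\sigma_j}\mid\cG_t).
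\]
The next proposition, proved in Appendix~\ref{app:round}, is the main step. It says that one round can achieve at most one step of state evolution. It holds conditionally on rare events, which will allow a union bound over the rounds.

\begin{proposition}\label{prop:round}
Fix $0\preceq Q\preceq\Delta$, a compact set $\cU\subset\R^q$, and a sublinear protocol. Along some sequence of values of $N$, let $0\le t=t_N<T$. Let $\cE\in\cG_{t+1}$ be an event with $\P(\cE)\ge N^{-3}$ on which $C_t\succeq\Delta-Q$. Let $u_1,\dots,u_N\in\cU$ be $\cG_{t+1}$-measurable. Then
\[
\liminf\ \E\Big[\frac1N\sum_iu_i^Te_{\sigma_i}\Bigm|\cE\Big]\ \ge\ \E\min_{u\in\cU}u^T\mathbf m_Q.
\]
\end{proposition}

\begin{proposition}\label{prop:protocol}
For every sublinear protocol and every $\delta\in(0,1)$,
\begin{equation}\label{eq:allrounds}
\P\big(C_t\succeq\Delta-Q_\infty^\delta\text{ for all }0\le t\le T\big)\to1.
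\end{equation}
For every measurable loss with values in $[0,1]$, we have $\liminf\cR(\Phi)\ge r(Q_*)$. If $T=L$ is constant, then $\liminf\cR(\Phi)\ge r(Q_L)$.
\end{proposition}
\begin{proof}
Let $\mathcal K$ be the space of vectors in $\R^q$ that are almost surely constant on the support of $\varpi(X_0)$. The vectors $\mathbf m_Q$ and $\varpi(X_0)$ have the same support, so $\mathcal K=\ker\cC(Q)$ for every $Q$. Since $X$ is public, every $C_t$ vanishes on $\mathcal K$ almost surely.

Fix $0\preceq Q\preceq\Delta$. We claim that
\begin{equation}\label{eq:step}
\max_{t<T}\ \P\big(C_t\succeq\Delta-Q,\ C_{t+1}\not\succeq(1-\delta)\cC(Q)\big)=O(N^{-3}).
\end{equation}
Take a sufficiently fine finite net of the compact set $\{v\in\mathcal K^\perp:v^T\cC(Q)v=1\}$. Because $\|C_{t+1}\|_\op\le1$, the event in \eqref{eq:step} is covered by the events
\[
\cE_{t,v}=\{C_t\succeq\Delta-Q,\ v^TC_{t+1}v\le1-\delta/2\},\qquad v\text{ in the net}.
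\]
Suppose that, for some $v$, we have $\P(\cE_{t_N,v})\ge N^{-3}$ for infinitely many $N$. Apply Proposition~\ref{prop:round} with
\[
\cU=\big\{\big((v_c-z)^2\big)_c:|z|\le\|v\|_\infty\big\},\qquad u_i=\big((v_c-v^Tm_i^{t+1})^2\big)_c.
\]
Its left-hand side is $\liminf\E[v^TC_{t+1}v\mid\cE_{t,v}]\le1-\delta/2$. Its right-hand side is $v^T\cC(Q)v=1$. This contradiction proves \eqref{eq:step}.

By the law of large numbers, $C_0\to\cC(0)$ in probability. Both matrices vanish on $\mathcal K$. Hence, with probability tending to one,
\[
C_0\succeq(1-\delta)\cC(0)=\Delta-Q_1^\delta\succeq\Delta-Q_\infty^\delta.
\]
For $Q=Q_\infty^\delta$ we have $(1-\delta)\cC(Q)=\Delta-Q$. Summing \eqref{eq:step} over $t<T\le N^2$ gives \eqref{eq:allrounds}. If $T=L$ is constant, we instead apply \eqref{eq:step} with $Q=Q_1^\delta,\dots,Q_{L-1}^\delta$ in turn and obtain $\P(C_{L-1}\succeq\Delta-Q_L^\delta)\to1$.

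Finally, let $Q$ be $Q_\infty^\delta$ or $Q_L^\delta$, respectively. Apply Proposition~\ref{prop:round} with $t=T-1$, $\cE=\{C_{T-1}\succeq\Delta-Q\}$, and $u_i=\ell(\cdot,\Phi_i)$, taking for $\cU$ the closure of $\{\ell(\cdot,z):z\in\R^l\}$. Since $\P(\cE)\to1$, this gives $\liminf\cR(\Phi)\ge r(Q)$. Let $\delta\downarrow0$ and use Lemma~\ref{lem:se}.
\end{proof}

\section{Proof of Proposition~\ref{prop:round}}\label{app:round}

Besides the inequalities of Bernstein, Hoeffding, and Pinsker, we use two published results.
\begin{itemize}
\item \emph{Shearer's inequality} \citep[see][]{gavinsky}. Let $\mu$ be a product measure, and suppose that each coordinate belongs to at most $k$ of the sets $J_1,J_2,\dots$. Then the marginals of any probability measure $\nu$ satisfy $\sum_i\KL(\nu_{J_i}\|\mu_{J_i})\le k\KL(\nu\|\mu)$.
\item \emph{Norms of random matrices} \citep[Corollary~3.12 and Remark~3.13]{bandeira}. Let a matrix have at most $n$ rows and columns and independent centered entries, with variance at most $v$ and absolute value at most $a$. Its operator norm exceeds $c_1\sqrt{vn}+x$ with probability at most $2n\exp(-c_2x^2/a^2)$, where $c_1,c_2>0$ are universal.
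\end{itemize}

Write $m_j=m_j^t$ and $\P'=\P(\cdot\mid\cE)$, and let $\cF$ be generated by $\cG_{t+1}$ and all labels. Since $\cE\in\cF$, conditioning on $\cF$ or on a larger $\sigma$-algebra gives the same result under $\P$ and $\P'$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-k})$ for every $k$. Such events also hold w.o.p.\ under $\P'$. Their complements can be ignored in expectations of variables bounded by $N^{O(1)}$.

\paragraph{Signal edges and noise edges}
We generate the graph in two stages. Each pair receives an independent uniform sign $\omega_{ij}=\omega_{ji}$. Given the signs and labels, $A_{ij}$ has density $1+(1+\omega_{ij})\theta_{ij}Y_{ij}$ with respect to the Bernoulli$(p)$ law. This density is positive for large $N$, and averaging over the sign recovers the original model. Pairs with sign $-1$ are pure noise. The protocol does not see the signs. Given $\cF$ and $A$, the signs are independent with means
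\begin{equation}\label{eq:signs}
\bar\omega_{ij}=\frac{\theta_{ij}Y_{ij}}{1+\theta_{ij}Y_{ij}}=O\big(|Y_{ij}|/\sqrt N\big).
\end{equation}
Put $Y_{ij}^\pm=Y_{ij}\one_{\omega_{ij}=\pm1}$. Let $\cF^+$ be generated by $\cF$, $\omega$, and $Y^+$, and set
\[
\bar Y=\E[Y^-\mid\cF^+].
\]
A subscript $gh$ on a matrix denotes its restriction to $V_g\times V_h$. We also put
\[
Z_{ih}=N^{-1/2}\sum_{j\in V_h}Y_{ij}e_{\sigma_j},\qquad Z_i=\sum_{h=1}^KZ_{ih}.
\]

Since $D/K\gg\log N$, the following bounds hold w.o.p., uniformly in all indices and with $g\ne h$ in \eqref{eq:E3}:
\begin{gather}
\frac1N\sum_je_{\sigma_j}=\pi+o(1),\qquad\frac1N\sum_jm_j=\pi+o(1),\qquad\sum_j\iota_j\le2\eta N,\label{eq:E1}\\
\frac1N\sum_{j\in V_h}Y_{ij}^2=O(1/K),\qquad\frac1N\sum_{j:\,\sigma_j=c}Y_{ij}^2=\pi_c+o(1),\qquad|Z_{ih}|\le\log N,\label{eq:E2}\\
\|Y^+_{gh}\|_\op+\|Y^-_{gh}\|_\op+\|\bar Y_{gh}\|_\op=O\big(\sqrt{N/K}\big).\label{eq:E3}
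\end{gather}
For $Y^\pm_{gh}$, apply the matrix bound conditionally on $\sigma$ and note that the entries have means $O(N^{-1/2})$. The bounds involving $m_j$ and $\bar Y$ follow from those for $e_{\sigma_j}$ and $Y^-$ by the inequalities of Jensen and Markov. The others follow from Bernstein's inequality.

The first lemma is the only place where the length of the messages is used.

\begin{lemma}\label{lem:frob}
For $\beta=\{g,h\}$ with $g\ne h$, the matrix $\bar Y_{gh}$ is a function of $(\Pi_t,A^\beta,\omega^\beta)$. Moreover, $\|\bar Y\|_F^2\le2(s+N)/p$ w.o.p.
\end{lemma}
\begin{proof}
Given $(\sigma,X,R,\iota,\omega,Y^+)$, the noise entries are independent Bernoulli$(p)$ variables. Conditioning further on the messages restricts each block separately to $\cA_\beta^{t+1}$. The resulting law of the noise entries in $\beta$ depends only on $\cA_\beta^{t+1}$, on $\omega^\beta$, and on the signal entries in $\beta$. This gives the first claim.

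The messages take at most $2^s$ values. Except with probability $e^{-N}$, the observed value has conditional probability at least $2^{-s}e^{-N}$. In that case, the law of the noise entries given $\cF^+$ has relative entropy at most $s+N$ with respect to the product law. The inequalities of Shearer and Pinsker give
\[
2\sum_{i<j:\,\omega_{ij}=-1}\big(\P(A_{ij}=1\mid\cF^+)-p\big)^2\le s+N.
\]
The left-hand side equals $p(1-p)\|\bar Y\|_F^2$, and $p\le1/2$.
\end{proof}

Next we show that what has been learned about the noise edges is almost orthogonal to what is still unknown about the labels. The comparison with an unbiased estimator is in the spirit of \citet{elalaoui}, and the Gaussian linearization is that of \citet{hsu}.

\begin{lemma}\label{lem:orth}
Fix $c\in[q]$. Let $a_j=\one_{\sigma_j=c}-m_{j,c}$, and let $a_{V_h}$ be the restriction of $a$ to $V_h$. Then, w.o.p.,
\[
\sum_{g\ne h}|\bar Y_{gh}\,a_{V_h}|^2=O(\eta^2N^2).
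\]
\end{lemma}
\begin{proof}
Fix $g\ne h$. Put $\beta=\{g,h\}$, $\xi=(A^\beta,\omega^\beta)$, $H=\bar Y_{gh}$, and $n=N/K^2$. Note that $n\gg\log N$.

We first decouple the block from the labels. Let $\gamma$ be the law of $\xi$ when $B=0$. Given $\sigma$, the density of $\xi$ with respect to $\gamma$ is
\[
\cL=\prod_{i\in V_g,\,j\in V_h}\big(1+(1+\omega_{ij})\theta_{ij}Y_{ij}\big).
\]
By the rectangle property, the law of $\xi$ given $(\sigma,\iota,\Pi_t)$ is $\cL\gamma$ conditioned on $\cA_\beta^t$. Define a second law $\tilde\P$ of $(\sigma,\iota,\Pi_t,\xi)$ by keeping the law of $(\sigma,\iota,\Pi_t)$ and drawing $\xi$ from $\gamma(\cdot\mid\cA_\beta^t)$. Then
\[
\frac{d\P}{d\tilde\P}=\cL\cdot\E[\cL^{-1}\mid\sigma,\iota,\Pi_t].
\]
We have $\E\cL^{-1}=1$ and $\E\cL=\E\prod(1+2\theta_{ij}^2)\le e^{O(n)}$. By Markov's inequality, there is a constant $c_3$ such that
\begin{equation}\label{eq:density}
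\P\big(d\P/d\tilde\P>e^{c_3n}\big)\le2e^{-n}.
\end{equation}

By Lemma~\ref{lem:frob}, $H$ is a function of $(\Pi_t,\xi)$, so it is also defined under $\tilde\P$. Under $\tilde\P$, the block $\xi$ carries no information about $\sigma$ beyond $\cG_t$, and $\iota$ is independent of $(\sigma,\Pi_t,\xi)$. Let $y_j=\one_{\sigma_j=c}(1-\iota_j/\eta)$ for $j\in V_h$. Since $\iota_j\one_{\sigma_j=c}$ is $\cG_t$-measurable,
\begin{equation}\label{eq:ghost}
Ha_{V_h}=Hy-\tilde\E[Hy\mid\cG_t,\xi].
\end{equation}

Condition on $(\sigma,\Pi_t,\xi)$ and assume $H\ne0$, since otherwise there is nothing to bound. The $y_j$ are then independent and centered, and each lies in an interval of length $1/\eta$. Put $H_1=H/\|H\|_\op$, and let $G$ be an independent standard Gaussian vector. Hoeffding's lemma gives
\[
\E_y\,e^{\eta^2|H_1y|^2}=\E_G\E_y\,e^{\sqrt2\,\eta\,G^TH_1y}\le\E_G\,e^{|H_1^TG|^2/4}\le e^{\|H_1\|_F^2}.
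\]
The last step uses $(1-x)^{-1/2}\le e^x$ for $0\le x\le1/2$. Consequently,
\[
\tilde\E\Big[\one_{H\ne0}\exp\frac{\eta^2|Hy|^2-\|H\|_F^2}{\|H\|_\op^2}\Big]\le1.
\]
By Jensen's inequality, the same holds with $\tilde\E[Hy\mid\cG_t,\xi]$ in place of $Hy$. Markov's inequality and \eqref{eq:ghost} now show that
\[
|Ha_{V_h}|^2\le4\eta^{-2}\big(\|H\|_F^2+(c_3+1)\,n\,\|H\|_\op^2\big)
\]
outside an event of $\tilde\P$-probability at most $2e^{-(c_3+1)n}$. By \eqref{eq:density}, this event has $\P$-probability at most $4e^{-n}$.

Sum over $g\ne h$, and use Lemma~\ref{lem:frob} and \eqref{eq:E3}. The result is of order
\[
\eta^{-2}\Big(\frac{s+N}p+K^2\cdot\frac N{K^2}\cdot\frac NK\Big)=\eta^2N^2.\qedhere
\]
\end{proof}

The hidden signs turn this statement about conditional means into one about conditional variances.

\begin{lemma}\label{lem:var}
There are random variables $\epsilon_i\ge0$ with $\E'\frac1N\sum_i\epsilon_i\to0$ such that, on $\cE$,
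\[
\Cov(Z_i\mid\cF)\succeq\Delta-Q-\epsilon_i\,\mathrm{Id}\qquad\text{for all }i.
\]
\end{lemma}
\begin{proof}
We consider families $U=(U_{ih})$ indexed by $i\in[N]$ and $h\ne g(i)$. Put $\|U\|_*^2=\E'\frac1N\sum_{i,h}U_{ih}^2$, and call $U$ \emph{negligible} if $\E'\frac1N\sum_{i,h}|U_{ih}|\to0$. Conditional expectation given $\cF$ contracts $\|\cdot\|_*$ and preserves negligibility. The product of a family of norm $O(1)$ and a family of norm $o(1)$ is negligible.

For a random vector $x\in[-2,2]^N$, define
\[
W_{ih}(x)=N^{-1/2}\sum_{j\in V_h}Y_{ij}x_j,\qquad d_{ih}(x)=N^{-1/2}\sum_{j\in V_h}Y_{ij}\bar\omega_{ij}x_j,
\]
and define $W^\pm(x)$ with $Y^\pm$ in place of $Y$. By \eqref{eq:E3}, the families $W(x)$ and $W^\pm(x)$ have norm $O(1)$. By \eqref{eq:signs} and \eqref{eq:E2}, $d_{ih}(x)=O(1/K)$ w.o.p., so $\|d(x)\|_*=o(1)$.

Fix $c,c'\in[q]$ and consider the $\cF$-measurable vectors
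\[
a_j=\one_{\sigma_j=c}-m_{j,c},\qquad a_j'=\one_{\sigma_j=c'}+m_{j,c'}.
\]
By Lemma~\ref{lem:orth}, the family $\mu=\E[W^-(a)\mid\cF^+]$ has norm $o(1)$. Averaging over the signs with \eqref{eq:signs}, and using $Y_{ij}^-Y_{ij}^+=0$, we find
\begin{align*}
2\,\E[W_{ih}^-(a)\mid\cF,A]&=W_{ih}(a)-d_{ih}(a),\\
4\,\E[W_{ih}^-(a)W_{ih}^+(a')\mid\cF,A]&=\big(W_{ih}(a)-d_{ih}(a)\big)\big(W_{ih}(a')+d_{ih}(a')\big)\\
&\qquad-\frac1N\sum_{j\in V_h}Y_{ij}^2(1-\bar\omega_{ij}^2)a_ja_j'.
\end{align*}
Take conditional expectations given $\cF$. The first left-hand side becomes $2\E[\mu\mid\cF]$. Hence $\E[W(a)\mid\cF]$ has norm $o(1)$. The second becomes $4\E[\mu W^+(a')\mid\cF]$, because $W^+(a')$ is $\cF^+$-measurable. It is therefore negligible. So are all products that contain $d(a)$ or $d(a')$.

In the last sum, the part containing $\bar\omega_{ij}^2=O(1/D)$ is negligible by \eqref{eq:E2}. Moreover, $Y_{ij}^2=1+\kappa Y_{ij}$ with $\kappa=(1-2p)/\sqrt{p(1-p)}\le p^{-1/2}$. Replacing $Y_{ij}^2$ by $1$ thus changes the sum by $\kappa N^{-1/2}W_{ih}(aa')$, where $aa'$ is the entrywise product. This is negligible, since the constant family $\kappa N^{-1/2}$ has norm at most $\sqrt{K/D}$. Altogether,
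\[
\Cov\big(W_{ih}(a),W_{ih}(a')\mid\cF\big)-\frac1N\sum_{j\in V_h}a_ja_j'\quad\text{is negligible}.
\]

Let $\hat Z_{ih}=N^{-1/2}\sum_{j\in V_h}Y_{ij}m_j$. Then $W_{ih}(a)$ is coordinate $c$ of $Z_{ih}-\hat Z_{ih}$, and $W_{ih}(a')$ is coordinate $c'$ of $Z_{ih}+\hat Z_{ih}$. Symmetrizing in $c$ and $c'$ shows that
\[
\Cov(Z_{ih}\mid\cF)-\Cov(\hat Z_{ih}\mid\cF)-\frac1N\sum_{j\in V_h}\big(e_{\sigma_j}e_{\sigma_j}^T-m_jm_j^T\big)
\]
has negligible entries.

By the rectangle property, the blocks are independent given $\cF$. Hence so are $Z_{i1},\dots,Z_{iK}$, and their covariances add. Sum over $h\ne g(i)$, and discard the positive semidefinite matrices $\Cov(\hat Z_{ih}\mid\cF)$ and $\Cov(Z_{i,g(i)}\mid\cF)$. Extending the sum over $j$ to all nodes costs $O(1/K)$. By \eqref{eq:E1}, the extended sum equals $C_t+o(1)$ w.o.p. Finally, $C_t\succeq\Delta-Q$ on $\cE$.
\end{proof}

From now on, $I$ is a uniformly distributed node, independent of everything else. Conditioning on $\cE$ hardly affects the edges at $I$.

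\begin{lemma}\label{lem:row}
Under $\P'$, the triple $(\sigma_I,\varpi(X_I),Z_I)$ converges in law to $(\sigma_0,\varpi(X_0),Z_\Delta)$. Moreover,
\[
\E'|Z_I|^2=O(1)\qquad\text{and}\qquad\sum_h\E'|Z_{Ih}|^3\to0.
\]
\end{lemma}
\begin{proof}
We have $\KL(\P'\|\P)\le3\log N$. Under $\P$, the pairs $(\sigma_i,X_i)$ are independent. Given these pairs, the edges are independent, and each edge belongs to two rows of $A$. The chain rule and the inequalities of Shearer and Pinsker therefore give two approximations in total variation, each with error $O(\sqrt{\log N/N})$. First, the $\P'$-law of $(\sigma_I,X_I)$ is close to that of $(\sigma_0,X_0)$. Second, the $\P'$-law of $(\sigma,X,I,A_{I\cdot})$ is close to the law obtained by keeping $(\sigma,X,I)$ and redrawing the row $A_{I\cdot}$ from the block model.

For a redrawn row, $Z_I$ is conditionally a sum of independent vectors of norm at most $D^{-1/2}$. By \eqref{eq:E1}, its conditional mean is $\Delta b_{\sigma_I}+o(1)$ and its conditional covariance is $\Delta+o(1)$, w.o.p. Lindeberg's theorem gives the first claim.

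A redrawn row also satisfies $\E|Z_I|^2=O(1)$ and $\E|Z_{Ih}|^4=O(K^{-2}+(KD)^{-1})=O(K^{-2})$. Hence $\sum_h\E|Z_{Ih}|^3=O(K^{-1/2})$. Under $\P'$, the variables $|Z_I|^2$ and $\sum_h|Z_{Ih}|^3$ are at most $\log^4N$ w.o.p., by \eqref{eq:E2} and $K\le\log N$. After truncation at this level, the total variation bound transfers both estimates to $\P'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
\emph{Part 1: a limit law.}
Let $\bar Z_i$ and $\Sigma_i$ be the conditional mean and covariance of $Z_i$ given $\cF$. By Lemma~\ref{lem:row}, the variables
\[
(\sigma_I,\varpi(X_I),u_I,\bar Z_I,\Sigma_I,Z_I)
\]
are tight under $\P'$. Pass to a subsequence that realizes the lower limit in the proposition and along which they converge in law to $(\varsigma,v,u,\bar Z,\Sigma,Z)$. The lower limit is then $\E\,u^Te_\varsigma$. The triple $(\varsigma,v,Z)$ has the law of $(\sigma_0,\varpi(X_0),Z_\Delta)$. By Lemma~\ref{lem:var}, almost surely $\Sigma\succeq\Theta:=\Delta-Q$.

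Given $\cF$, the vectors $Z_{i1},\dots,Z_{iK}$ are independent. Replacing them one at a time by Gaussian vectors with the same first two moments gives, for $y\in\R^q$,
\[
\Big|\E\big[e^{\mathrm iy^TZ_i}\mid\cF\big]-e^{\mathrm iy^T\bar Z_i-y^T\Sigma_iy/2}\Big|\le O(|y|^3)\sum_h\E\big[|Z_{ih}|^3\mid\cF\big].
\]
At $i=I$, the right-hand side tends to zero in $L^1(\P')$ by Lemma~\ref{lem:row}. Hence $Z$ has law $\Nor(\bar Z,\Sigma)$ given $(\varsigma,v,u,\bar Z,\Sigma)$.

We may therefore realize $Z$ as $Z'+Z''$, where the summands are conditionally independent with laws $\Nor(\bar Z-\Theta b_\varsigma,\Sigma-\Theta)$ and $\Nor(\Theta b_\varsigma,\Theta)$. In particular,
\begin{equation}\label{eq:factor}
Z''\sim\Nor(\Theta b_\varsigma,\Theta)\quad\text{given }(\varsigma,v,u,Z').
\end{equation}
Given $(\varsigma,v)$, we have $Z\sim\Nor(\Delta b_\varsigma,\Delta)$. Dividing characteristic functions shows that $Z'\sim\Nor(Qb_\varsigma,Q)$ given $(\varsigma,v)$. Thus
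\begin{equation}\label{eq:channel}
(\varsigma,v,Z')\ \text{has the law of}\ (\sigma_0,\varpi(X_0),Z_Q).
\end{equation}

\emph{Part 2: sufficiency of $Z$.}
Let $\mathcal H_i$ be generated by $A$, $X$, $R$, $\iota$, and the labels other than $\sigma_i$. By Bayes' formula,
\[
\P(\sigma_i=c\mid\mathcal H_i)\ \propto\ \varpi(X_i)_c\prod_{j\ne i}\big(1+B_{c\sigma_j}Y_{ij}/\sqrt N\big).
\]
By Taylor's formula, $|Y_{ij}|/\sqrt N\le D^{-1/2}$, and \eqref{eq:E2}, the logarithm of the product is $b_c^TZ_i-\frac12b_c^T\Delta b_c+o(1)$ w.o.p. The vector $Z_i$ is $\mathcal H_i$-measurable. On $\{\iota_i=0\}$, so are $u_i$ and $\one_\cE$. By \eqref{eq:E1}, $\P'(\iota_I=1)\to0$. For every bounded continuous $f$, it follows that
\[
\E'\Big[f\big(\varpi(X_I),u_I,Z_I\big)\Big(e_{\sigma_I}-m_\Delta\big(\varpi(X_I),Z_I\big)\Big)\Big]\to0.
\]
Since $m_\Delta$ is continuous, the limit satisfies
\begin{equation}\label{eq:markov}
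\E[e_\varsigma\mid v,u,Z]=m_\Delta(v,Z).
\end{equation}

\emph{Part 3: deconvolution.}
Let $\nu_c$ and $\nu_c'$ be the laws of $(v,u,Z)$ and $(v,u,Z')$ restricted to the event $\{\varsigma=c\}$. By \eqref{eq:markov}, there is a measure $\nu$, not depending on $c$, such that
\[
\exp\big(-b_c^Tz+\tfrac12b_c^T\Delta b_c\big)\,\nu_c=v_c\,\nu.
\]
Define $\tilde\nu_c=\exp(-b_c^Tz+\frac12b_c^TQb_c)\,\nu_c'$. By \eqref{eq:channel} and \eqref{eq:tilt}, this is a finite measure of mass $\pi_c$. By \eqref{eq:factor}, $\nu_c=\nu_c'*\Nor(\Theta b_c,\Theta)$, where convolution acts on the variable $z$. Exponential tilting distributes over convolution, so \eqref{eq:tilt} yields
\[
\tilde\nu_c*\Nor(0,\Theta)=v_c\,\nu.
\]
Put $\tilde\nu=\sum_c\tilde\nu_c$. Summing over $c$ gives $\tilde\nu*\Nor(0,\Theta)=\nu$, and hence
\[
\tilde\nu_c*\Nor(0,\Theta)=(v_c\tilde\nu)*\Nor(0,\Theta).
\]
A Gaussian characteristic function has no zeros, so $\tilde\nu_c=v_c\tilde\nu$. This says that $\E[e_\varsigma\mid v,u,Z']=m_Q(v,Z')$. Together with \eqref{eq:channel}, we conclude that
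\[
\E\,u^Te_\varsigma=\E\,u^Tm_Q(v,Z')\ge\E\min_{u'\in\cU}u'^T\mathbf m_Q.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(iii)}\label{app:upper}

We use the random features to prevent messages from returning to their source, as in color coding \citep{alon}. Fix an integer $k>L$ and give node $i$ the color $\chi_i=\lceil kR_i\rceil$. Let $f_0,\dots,f_{L-1}:\R^{d+q}\to\R^q$ and $f_L:\R^{d+q}\to\R^l$ be bounded ReLU networks, to be chosen below. For $J\subseteq[k]$ and $\chi_i\in J$, define
\[
z_i^{0,J}=0,\qquad
z_i^{t+1,J}=N^{-1/2}\sum_{j:\,\chi_j\in J\setminus\{\chi_i\}}Y_{ij}\,f_t\big(X_j,z_j^{t,J\setminus\{\chi_i\}}\big).
\]
The output is $\Phi_i=f_L(X_i,z_i^{L,[k]})$. The vectors $z^{t,J}$ use only edges between nodes whose colors lie in $J$.

\emph{Limit law.}
Put $P_0=P_0'=0$. Let $z_t$ have law $\Nor(P_tb_{\sigma_0},P_t')$ given $(\sigma_0,X_0)$, and define
\[
P_{t+1}=\frac{k-L+t}k\,\E\big[f_t(X_0,z_t)e_{\sigma_0}^T\big],\qquad
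P_{t+1}'=\frac{k-L+t}k\,\E\big[f_t(X_0,z_t)f_t(X_0,z_t)^T\big].
\]
We claim the following for $|J|=k-L+t$ and every color $\chi\in J$. The empirical law of $(\sigma_i,X_i,z_i^{t,J})$ over the nodes of color $\chi$ converges weakly, in probability, to the law of $(\sigma_0,X_0,z_t)$.

For $t=0$ this is the law of large numbers. To pass from $t$ to $t+1$, condition on the labels, features, and colors, and on all edges between nodes with colors in $J\setminus\{\chi\}$. The vectors $z_i^{t+1,J}$ with $\chi_i=\chi$ then use disjoint sets of the remaining edges, so they are independent. Each is a sum of independent terms of size $O(D^{-1/2})$. By the induction hypothesis, its mean converges to $P_{t+1}b_{\sigma_i}$ and its covariance to $P_{t+1}'$, uniformly in $i$ and in probability. Lindeberg's theorem and the law of large numbers prove the claim. It follows that
\[
\cR(\Phi)\to\E\,\ell\big(\sigma_0,f_L(X_0,z_L)\big).
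\]

\emph{Choice of the components.}
Bounded ReLU networks are dense in $L^2$ of any probability measure on a Euclidean space. Choose $f_L$ with $\E\,\ell(\sigma_0,f_L(X_0,Z_{Q_L}))\le r(Q_L)+\varepsilon/2$. By continuity, it suffices to bring $P_L$ and $P_L'$ close to $Q_L$.

Choose $f_{L-1},\dots,f_0$ in this order. We have $\E[\mathbf m_{Q_t}e_{\sigma_0}^T]=\E[\mathbf m_{Q_t}\mathbf m_{Q_t}^T]=Q_{t+1}$. Take $f_t$ such that $f_t(X_0,Z_{Q_t})$ is close to $\mathbf m_{Q_t}$ in $L^2$. Since $f_t$ is bounded and continuous, $P_{t+1}$ and $P_{t+1}'$ are then as close to $Q_{t+1}$ as required, provided that $P_t$ and $P_t'$ are close enough to $Q_t$ and $k$ is large. As $P_0=P_0'=Q_0$, all requirements are met for a large constant $k$.

\emph{Realization as a PENN.}
The state of node $j$ after layer $t$ stores $X_j$, $R_j$, and the vectors $z_j^{t,J}$ for all $J\ni\chi_j$. Let $\psi_t=0$, and let both $\phi_t$ and $\alpha_t$ compute the vector
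\[
y_j=\big(\one_{\chi_j\in J}\,f_t(X_j,z_j^{t,J})\big)_{J\subseteq[k]}
\]
of the contributing node $j$. Then $z_i^{t+1,J}$ is the component with index $J\setminus\{\chi_i\}$ of
\[
\frac1{\sqrt{Np(1-p)}}\Big(\sum_{j\in\cN(i)}y_j-p\sum_{j\in[N]}y_j\Big).
\]
The map $\rho_t$ selects this component, and the last layer also applies $f_L$.

Ramps of slope $N^2$ compute all color indicators exactly with probability $1-O(k/N)$. The exceptional event does not affect the limit, since the loss is bounded. For $x\in\{0,1\}$ and $|z|\le c_4$, we have
\[
xz=\operatorname{ReLU}\big(z-c_4(1-x)\big)-\operatorname{ReLU}\big(-z-c_4(1-x)\big),
\]
and $c_4=N^{O(1)}$ suffices for all our selections. Thus the components are ReLU networks of size independent of $N$, with $w=q2^k$ and $\Lambda=N^{O(1)}$. The sequence is narrow because $D/\log N\to\infty$.\qed

\end{document}
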